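# Optimal Safety Margins for Obstacle Avoidance of Ground Robots that Steer While Braking

Claude

*Autonomous unpublished manuscript*

## Abstract

How much room does a ground robot need to avoid moving obstacles? The passive safety theorem of Mitsch, Ghorbal, Vogelbacher, and Platzer gives a sufficient margin, which is quadratic in the speed of the robot. We determine the exact margin when the emergency action remains full braking but may steer, with a yaw rate that is bounded independently of speed and can be scheduled within a control cycle.

We prove that: *(i)* an explicit margin, strictly smaller than the known one and *linear* in speed, guarantees passive safety against any number of obstacles of bounded speed; *(ii)* no condition that sees the obstacles only through their nearest distance can use a smaller margin, for any command that respects the yaw rate bound and turns at most half a circle per cycle; and *(iii)* against a single obstacle of known position, an explicit condition is necessary and sufficient. We also give a strictly smaller, linear margin for the original dynamics, in which curvature changes only at control decisions, and we bound what a robot could gain by not braking fully.

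## 1 Introduction

A robot among people or other robots cannot rule out every collision, since others may run into it. *Passive safety* asks instead that the robot be at rest whenever a collision happens [2, 3]. A controller achieves this by testing each command against a *guard* and braking if the test fails. The guard decides how fast the robot may drive and how far its sensors must reach, so one would like it to be as weak as possible.

The guard of Mitsch et al. [1] rests on the distance
$$\frac{s^2}{2b}+V\frac sb ,$$
where $s$ is the speed of the robot, $b$ its braking power, and $V$ the speed bound of the obstacles. This distance is tight for a robot that brakes along a straight line. But the robot of [1] can also turn, with yaw rate up to $\Omega$.

This article finds the best use of that ability. The optimal maneuver turns *back toward the position at which the last safety check succeeded*. It replaces the distance above by an explicit function that grows like
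$$\max\Bigl\{\frac2\Omega,\frac Vb\Bigr\}\,s .$$
If $\Omega V>2b$, this function equals $Vs/b$ at all sufficiently high speeds, so the braking distance drops out entirely.

Our contributions are the following. In *(i)*–*(iii)* the emergency action is full braking, as in [1].

*(i)* We strengthen the passive safety theorem for any number of obstacles and any reaction time. The new margin is optimal among guards that see only the current nearest distance, for commands that respect the yaw rate bound and turn at most half a circle per cycle (Theorem 1).

*(ii)* We find the weakest guard against one obstacle of known position (Theorem 2).

*(iii)* Both results let the yaw rate vary within a cycle. Without that ability, we still obtain a strictly smaller and linear margin, as well as a margin that tends to that of Theorem 1 as the reaction time tends to zero (Theorem 3).

*(iv)* At zero reaction time, arbitrary acceleration lowers the required nearest distance by at most a constant independent of speed. It does not lower it at all if the obstacles are static or at least as fast as the robot (Theorem 4).

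The proofs are conventional ones and have not been checked in a theorem prover.

## 2 Related Work

The closest work is [1], which builds on the dynamic window approach [4]. It refines its guard for the actual acceleration (Theorem 5 there) and for robots that already drive a sharp turn (Theorem 6 there). Its emergency action always keeps the current curve, and it proves no lower bounds. We show that the *option* of turning suffices, even for a robot that drives straight.

Bouraine et al. [3] characterize passive safety through braking inevitable collision states and test it on selected braking trajectories. Reachability methods certify planned stopping trajectories online [5, 6]. Abhishek et al. [7] verify maneuvers that brake and swerve under a traction limit. Combining braking with steering is thus an established idea. Our contribution is the optimum over all steering laws. Kabra et al. [8] use hybrid games to synthesize control envelopes and study their optimality for general sketches of controllers.

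Exact solutions are known for related games. Exarchos et al. [9] solve the game of an agile pursuer against a car of constant speed, and Scott and Leonard [10] study evaders with limits on speed, turning rate, and lateral acceleration. Trende and Ögren [11] find the exact safe set of a constant-speed car against a moving half-plane. Sah et al. [12] give sufficient certificates against maneuvering obstacles. In these works, coming to rest is not a way to win. The turn-away maneuver in our Section 5.2 is familiar from [9, 10], and we prove it optimal for passive safety.

We borrow three techniques. Lemma 2 adapts the classical projection proof of Schur's comparison theorem [13]. Lemma 4 adapts the description of extremal reachable points by turn-then-straight paths [14]. Lemma 5 constructs a stable bridge in the sense of Krasovskii and Subbotin [15].

## 3 Preliminaries: The Passive Safety Theorem

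Let $A$ be the maximum acceleration and $\varepsilon$ the maximum duration of a control cycle. Put $\hat s=s+A\varepsilon$. Theorem 2 of [1] states that a robot is passively safe if it brakes fully or stays at rest unless every obstacle $o$ satisfies $\|p-o\|_\infty>D_0$, where $p$ is the position of the robot and
$$D_0=\Bigl(s\varepsilon+\frac A2\varepsilon^2\Bigr)+V\varepsilon+\frac{\hat s^2}{2b}+V\frac{\hat s}{b}. \tag{1}$$
We have regrouped the terms of [1]. We use the Euclidean norm, which is at least the supremum norm. Hence any margin below $D_0$ admits every command that the guard of [1] admits.

## 4 Robot and Obstacle Motion Model

We identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. The parameters satisfy $A,V,\rho\ge0$ and $b,\Omega,\varepsilon>0$.

### 4.1 Robot State and Motion

The robot has position $p$, heading $d=e^{i\theta}$, and speed $s\ge0$, with
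$$p'=sd,\qquad \theta'=\omega,\qquad s'=a .$$
It decides at the start of each cycle. The environment chooses the duration of the cycle in $[0,\varepsilon]$. A cycle also ends when the robot comes to rest.

> **Model 1.** In each cycle the robot takes one of two actions.
>
> - *drive*: choose $a\in[-b,A]$ and a curvature $\kappa$ with $|\kappa|s\le\Omega$, where $s>0$ or $a>0$. This requires that the guard admit $(a,\kappa)$. During the cycle, $\omega=\kappa s$.
> - *brake*: apply $a=-b$, or stay at rest if $s=0$. This is always allowed. A *steering law* chooses the yaw rate for the cycle as a piecewise continuous, right-continuous function of time with $|\omega|\le\Omega$. It may use all observations so far.

The drive action covers the commands of [1]. The change is in the braking action, where [1] keeps the old curvature.

Consider a drive command issued at speed $s$. Let $\bar\varepsilon=\varepsilon$ if $s+a\varepsilon\ge0$, and $\bar\varepsilon=-s/a$ otherwise. After time $\tau\in[0,\bar\varepsilon]$ the robot has pose $(p_\tau,d_\tau)$, speed $s_\tau=s+a\tau$, and has traveled $\ell_\tau=s\tau+a\tau^2/2$. The command is *regular* if
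$$|\kappa|s_\tau\le\Omega\quad\text{and}\quad|\kappa|\ell_\tau\le\pi\qquad\text{for all }\tau\in[0,\bar\varepsilon].$$
If $\Omega\varepsilon\le\pi$, the second condition follows from the first.

### 4.2 Obstacle State and Motion

The obstacles are an arbitrary family of points, such as the perimeter points of extended objects. Each moves with speed at most $V$. The *clearance* is $\Delta=\inf_o|p-o|$. A run is *passively safe* if
$$s>0\;\rightarrow\;|p-o|>\rho$$
holds at all times for all obstacles. The case $\rho=0$ is the property of [1].

A guard is *sound* with a steering law if every run is passively safe that starts at rest, or starts in any state with an admitted drive command. Guards are thus judged on the current state.

Whenever the robot moves in such a run, it has done nothing but brake since its latest drive cycle. Our steering laws use only information from the start of that cycle onward. To prove soundness, it therefore suffices to check runs that *drive once and then brake*. Conversely, these are runs of Model 1 for every guard that admits the command, because braking is always allowed.

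## 5 Safety Verification of Ground Robot Motion

Table 1 summarizes the two guards of this section.

**Table 1: Overview of guards and emergency maneuvers**

| Guard observes | Obstacles | Maneuver | Result |
|---|---|---|---|
| clearance | any number | return toward the last checked position | smallest margin for regular commands (Theorem 1) |
| obstacle position | one | turn away, then drive straight | weakest guard (Theorem 2) |

In constructions and proofs we measure time in units of $1/\Omega$ and length in units of $b/\Omega^2$, so that $b=\Omega=1$. Theorems and corollaries are stated in physical units.

A robot that starts braking at speed $S$ has speed $w=S-t$ for $0\le t\le S$. A fixed point $h$ has body coordinates $q=(h-p)\bar d=x+iy=re^{i\beta}$. They satisfy $q'=-w-i\omega q$, and hence
$$r'=-w\cos\beta,\qquad \beta'=-\omega+\frac{w\sin\beta}{r}. \tag{2}$$

### 5.1 Passive Safety with Optimal Clearance

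**Modeling.** Suppose the robot measures clearance $\Delta$ at a point $h$, which we call the *anchor*. After time $t$, it knows only that the open disc of radius $\Delta-Vt$ around $h$ is free. It must therefore keep $|p-h|+Vt$ small until it stops.

Call $q$ *admissible at speed $S$* if $x\le0$ and $r^2\ge2S|y|$. This says that the anchor is not ahead of the robot and not inside either of its tightest turning circles. By reflection we assume $y\ge0$.

**Identification of Safe Controls.** The *homing maneuver* turns with $\omega=1$ until the anchor is straight ahead, and then drives straight. During the turn,
$$q(t)=1+i(S-t)+\bigl(q(0)-1-iS\bigr)e^{-it}. \tag{3}$$
Let $t_a$ be the first positive zero of $\operatorname{Im}q(t)$, or $S$ if there is none before the stop. Define
$$r^*(t)=\begin{cases}|q(t)|,&t\le t_a,\\[2pt] \max\bigl\{0,\ |q(t_a)|-\int_{t_a}^tw(u)\,du\bigr\},&t\ge t_a,\end{cases}$$
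and
$$M\bigl(q(0),S\bigr)=\max_{0\le t\le S}\bigl(r^*(t)+Vt\bigr). \tag{4}$$
In physical units, $M$ is obtained by evaluating (4) at $\Omega^2q/b$, $\Omega S/b$, $\Omega V/b$ and multiplying by $b/\Omega^2$.

After a drive command has run for time $\tau$, its starting point has body coordinates
$$q_\tau=-\int_0^{\ell_\tau}e^{-i\kappa u}\,du .$$
For $\kappa\neq0$ we have $\operatorname{Re}q_\tau=-\sin(\kappa\ell_\tau)/\kappa$ and $|q_\tau|^2=2|\operatorname{Im}q_\tau|/|\kappa|$. For $\kappa=0$ we have $q_\tau=-\ell_\tau$. So $q_\tau$ is admissible at speed $s_\tau$ whenever the command is regular. Our margin is
$$G=\max_{0\le\tau\le\bar\varepsilon}\begin{cases}V\tau+M(q_\tau,s_\tau)&\text{for regular commands},\\ V\tau+\ell_\tau+M(0,s_\tau)&\text{otherwise.}\end{cases} \tag{5}$$

**Verification.** We first describe homing. We then show that no steering beats (4), and that some steering attains it.

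**Lemma 1 (Homing).** *Put $E=r^2-2wy$. Suppose that initially $w>0$, $y\ge0$, $E\ge0$, and that $y>0$ or $x\le0$. Then $E>0$ and $-1\le\beta'\le-\frac12$ on $(0,t_a]$. If $y(t_a)=0$, then $\beta(t_a)=0$.*

*Proof.* For $\omega=1$ we have $x'=y-w$ and $y'=-x$, so $E'=2y$. Also $y>0$ for small $t>0$. Indeed, if $y(0)=0$, then either $y'(0)>0$, or $q(0)=0$ and $y''(0)=w>0$. Thus $E>0$ on $(0,t_a]$, which gives $r>0$ and
$$0\le \frac{w\sin\beta}{r}=\frac{wy}{r^2}\le\frac12 .$$
Now use (2). Since $\beta$ decreases within $(0,\pi)$, it equals $0$ when $y$ vanishes. ∎

If $q(0)=0$, we put $\beta(0)=\pi$, which is the limit from the right. An admissible anchor has $\beta(0)\ge\pi/2$. Let $t_*$ be the time at which $\beta=\pi/2$, or $S$ if there is none. Then $r^*$ increases up to $t_*$ and does not increase afterward.

Lemma 1 gives $t_a-t_*\le\pi$. On the straight part, $r^*+Vt$ has derivative $V-w$ until $r^*$ vanishes, so it gains at most $V^2/2$. Therefore
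$$M(q,S)\le\max\bigl\{VS,\ r^*(t_*)+Vt_*+\pi V+V^2/2\bigr\}. \tag{6}$$

**Lemma 2 (Lower bound).** *For an admissible anchor, every steering satisfies $r(t)\ge r^*(t)$ for all $t\in[0,S]$.*

*Proof.* Put $\psi=\pi-\beta(0)$. Choose coordinates with $h=0$, $p(0)=r_0\ge0$, and $\theta(0)=\psi$. Homing has heading $\theta^*(u)=\psi+\min(u,t_a)$, and the polar angle of its position is $\theta^*+\beta-\pi$.

During the turn this polar angle starts at $0$ and has derivative $1+\beta'\in[0,\frac12]$, which is at most $-\beta'$. It is constant on the straight part. Fix $t>0$ with $r^*(t)>0$, and let $\phi$ be the polar angle at time $t$. Then
$$0\le\phi\le\min\{t/2,\ \beta(0)-\beta(t)\}\le\pi . \tag{7}$$
For $u\le t$ we have $-\pi\le\theta^*(u)-\phi\le\pi-\beta(t)$. If $t_a<u\le t$, then $\theta^*(u)-\phi=\pi$. Projecting the homing path onto $e^{i\phi}$ therefore gives
$$r^*(t)=r_0\cos\phi+\int_0^tw(u)c(u)\,du,\qquad c(u)=\cos\min\{\pi,|\psi+u-\phi|\}. \tag{8}$$

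Let $\theta$ be the heading under any steering. It is 1-Lipschitz. Put $\alpha=\phi$ if $\phi\le\psi$, and $\alpha=\theta(\phi-\psi)$ otherwise. In both cases $|\alpha|\le\phi$ and $|\theta(u)-\alpha|\le|\psi+u-\phi|$. Hence
$$\cos\alpha\ge\cos\phi,\qquad\cos(\theta(u)-\alpha)\ge c(u). \tag{9}$$
By (8) and (9), $r(t)\ge\langle p(t),e^{i\alpha}\rangle\ge r^*(t)$. ∎

Homing alone does not always attain (4), because a fast robot reaches the anchor too early and overshoots it. The next lemma delays the return so that the robot stops exactly there.

**Lemma 3 (Return maneuver).** *For an admissible anchor with $y\ge0$, there is a steering with $0\le\omega\le1$ such that $r(t)+Vt\le M(q,S)$ on $[0,S]$.*

*Proof.* If homing does not return to the anchor before time $S$, use homing. Otherwise let it return at $t_h<S$, and put
$$k=\max_{[0,t_h]}r^*/w .$$
The ratio increases initially and vanishes at $t_h$, so it attains its maximum at some $t_c\in(0,t_h)$. At $t_*$ we have $y=r>0$, and $E\ge0$ gives $r\ge2w$. Thus $k\ge2$.

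At $t_c$ we have $r=kw$ and $r'=-k$, that is, $\cos\beta=k/w$. Since the anchor is reached before the stop, $kw<w^2/2$ at $t_c$. Hence $t_c<S-2k$.

*Delaying the return.* Follow homing until $t_c$, and then use
$$\omega=\frac{w}{k\sqrt{w^2-k^2}} .$$
While $w\ge2k$, this yaw rate lies in $(0,\,2/(k\sqrt3)]\subset(0,1)$. We claim that
$$r=kw,\qquad\beta=\arccos(k/w) \tag{10}$$
solves (2). Indeed, $r'=-k=-w\cos\beta$. Moreover $\omega=1/(k\sin\beta)$, so both sides of the equation for $\beta'$ equal $-\cos^2\beta/(k\sin\beta)$.

*Stopping at the anchor.* At a time $u\in[t_c,S-2k]$, switch from (10) back to homing. Lemma 1 applies, since $y>0$ and $E\ge r(r-2w)\ge0$. Let $f(u)$ be the value of $r-w^2/2$ at the end of the resulting turn.

At a zero of $y$ we have $y'=-r<0$. So the end of the turn depends continuously on $u$, and $f$ is continuous. We have $f(t_c)<0$ because the original homing arrives early. At $u=S-2k$, the quantity $r-w^2/2$ starts at $0$ and has derivative $w(1-\cos\beta)>0$ during the turn. Thus $f(S-2k)>0$.

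Choose $u$ with $f(u)=0$. At the end of the turn, $w^2/2=r>0$. So the anchor is then straight ahead at exactly the braking distance, and the robot stops on it.

*The bound.* We show that $r\le kw$ on $[t_c,S]$. On $[t_c,u]$ this is (10). On $[u,S-2k]$ consider $g=w\cos\beta$, with $g(u)=k$. Whenever $g=k$ during the turn, we have $\cos\beta\le\frac12$, $\sin\beta\ge\frac{\sqrt3}2$, and $w\ge4$. By Lemma 1,
$$g'=-\cos\beta-w\beta'\sin\beta\ge-\tfrac12+\sqrt3>0 .$$
So $g\ge k$ during the turn, and $g=w\ge k$ on the straight part. Thus $r'\le-k$, and $r\le kw$ on $[u,S-2k]$. On $[S-2k,S]$ the robot is within its braking distance of the anchor, so $r\le w^2/2\le kw$.

For $t\le t_c$ we have $r=r^*$. For $t\ge t_c$ we have $r+Vt\le k(S-t)+Vt$. This bound is affine in $t$, and its endpoint values $r^*(t_c)+Vt_c$ and $VS$ are at most $M(q,S)$. ∎

By Lemmas 2 and 3, $M(q,S)$ is the minimum over all steerings of $\max_t(r(t)+Vt)$. In particular, $M$ is continuous on admissible pairs and 1-Lipschitz in $q$, so the maxima in (5) exist.

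The *return law* starts the maneuver of Lemma 3 at the first braking decision and continues it in later braking cycles. After a regular command, its anchor is the point where that command was issued. After any other command, its anchor is the point where braking starts.

**Theorem 1 (Passive safety with optimal clearance).** *In Model 1:*

*(a) The guard $\Delta>\rho+G$ is sound with the return law against every family of obstacles.*

*(b) $G<D_0$ for every drive command.*

*(c) Let the command be regular and $\rho<\Delta<\rho+G$. There is a family of obstacles with clearance $\Delta$ against which every steering law has an unsafe run that begins with this command. If $\rho>0$, the family can be finite.*

*Proof.* (a) Let the command be issued at position $h$, and let $T$ be the time since then. We claim that $|p-h|+VT\le G$ until the stop. During the drive cycle this follows from $M(q,S)\ge|q|$. During braking it follows from Lemma 3, together with the triangle inequality if the command is not regular. Every obstacle has distance at least $\Delta-VT$ from $h$. Hence $|p-o|\ge\Delta-G>\rho$.

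(b) For $S>0$ the homing path is curved from the start, so $M(q,S)<|q|+S^2/2+VS$. Also $M(q,0)=|q|$. Since $s_\tau\le\hat s$ and $\hat s>0$, in both cases
$$M(q,s_\tau)<|q|+\hat s^2/2+V\hat s .$$
Now use $|q_\tau|\le\ell_\tau\le s\varepsilon+A\varepsilon^2/2$ and compare (5) with (1).

(c) Place the obstacles on the circle of radius $\Delta$ around $h$, and let them move to $h$ at speed $V$. End the drive cycle at a time $\tau$ that attains the maximum in (5), and let the robot brake from then on.

By Lemma 2, $|p-h|+VT$ reaches $G$ no later than the stop. It therefore equals $\Delta-\rho\in(0,G)$ at an earlier time $T>0$, when the robot is moving. The circle then has radius $|p-h|+\rho$, so one of its points is at distance $\rho$ from the robot.

If $\rho>0$, choose $0<\eta<\rho$ with $\Delta-\rho+\eta<G$. The same argument gives a time at which the moving robot is at distance $\rho-\eta$ from the circle. A finite $\eta$-dense subset of the initial circle then suffices. ∎

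The function $M(0,s)$ takes the place of $s^2/(2b)+Vs/b$. Let $\sigma_0\approx2.331$ be the positive root of $\sigma=2\arctan\sigma$.

**Corollary 1 (Closed forms and growth).** *Put $\sigma=\Omega s/b$. If $\sigma\le\sigma_0$, then*
$$M(0,s)=\frac b{\Omega^2}\sqrt{(\sigma-\sin\sigma)^2+(1-\cos\sigma)^2}+V\frac sb .$$
*If $\sigma\ge\sigma_0$ and $V=0$, then*
$$M(0,s)=\frac{2b}{\Omega^2}(\sigma-\arctan\sigma).$$
*For fixed parameters and $s\to\infty$, we have $M(0,s)=\max\{2/\Omega,V/b\}\,s+O(1)$ and $G=O(s)$. If $\Omega V>2b$, then $M(0,s)=Vs/b$ for all sufficiently large $s$.*

*Proof.* For $q(0)=0$, formula (3) gives
$$x=1-\cos t-s\sin t,\qquad y=s-t+\sin t-s\cos t .$$
The first positive zero of $x$ is $2\arctan s$, and there $y=2s-2\arctan s$. So $t_*=\min\{s,2\arctan s\}$. If $s\le\sigma_0$, the maximum in (4) is at $t=s$. If $V=0$, it is at $t_*$. This gives both formulas.

For $s\ge\sigma_0$, (4) and (6) give
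$$\max\{Vs,\ 2s-\pi\}\le M(0,s)\le\max\{Vs,\ 2s+2\pi V+V^2/2\}.$$
The remaining claims follow from this and from $M(q_\tau,s_\tau)\le\ell_\tau+M(0,s_\tau)$. ∎

### 5.2 Passive Safety with Known Obstacle Position

**Modeling.** Now there is one obstacle, and the robot observes its position at every decision. A steering law may react to these observations, for instance by first turning one way to mislead the obstacle. We show that such reactions gain nothing.

**Identification of Safe Controls.** Let $o\ne p$ be the position of the obstacle when braking starts. Let $q(0)$ be its body coordinates, with $y\ge0$ by reflection. The *evasive maneuver* turns with $\omega=-1$ until the fixed point $o$ is straight behind, and then drives straight. During the turn,
$$q(t)=1-i(S-t)+\bigl(q(0)-1+iS\bigr)e^{it}.$$
For $0<t\le\min\{\pi,S\}$ the turning robot is strictly to the right of its initial axis, so $q\neq0$. By (2), $\beta'\ge1$ until $\beta=\pi$. Let $t_e\le\pi$ be the time at which this happens, or $S$ if the robot stops first. The distance from the robot to $o$ is
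$$R(t)=\begin{cases}|q(t)|,&t\le t_e,\\[2pt] |q(t_e)|+\int_{t_e}^tw(u)\,du,&t\ge t_e.\end{cases}$$
The *danger zone* $Z(p,d,S)$ consists of all $o$ such that $R(t)\le\rho+Vt$ for some $t\in[0,S)$. We include $o=p$ if $S>0$. The guard is
$$|o-z|>V\tau\qquad\text{for all }\tau\in[0,\bar\varepsilon]\text{ and all }z\in Z(p_\tau,d_\tau,s_\tau). \tag{11}$$
The *evasive law* starts the evasive maneuver at the first braking decision and continues it in later braking cycles.

**Verification.** We first show that one maneuver is best for all times at once.

**Lemma 4 (Farthest points).** *For $0<t\le S$, the largest distance from $o$ that any steering attains at time $t$ is $R(t)$. The farthest position is unique unless $o$ is straight ahead. In that case there are exactly two, which are mirror images off the axis of the robot.*

*Proof.* Take $p(0)=0$ and $\theta(0)=0$, and write $z_+=\max\{z,0\}$. For $|\alpha|\le\pi$,
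$$\langle p(t),e^{i\alpha}\rangle\le\int_0^tw(u)\cos\bigl((|\alpha|-u)_+\bigr)\,du. \tag{12}$$
Equality holds exactly when the robot turns toward $e^{i\alpha}$ at full rate and drives straight once aligned. Maximizing over $\alpha$ shows that farthest positions exist. It also shows that each is reached by turning for a time $\xi\le\min\{t,\pi\}$ and then driving straight.

For $\xi>0$, such a path ends strictly on the side to which it turns. If $y(0)>0$, a left turn is therefore worse than its mirror image. If $y(0)=0$, the two are equally good.

Consider right turns. Let $x(\xi)+iy(\xi)$ be the coordinates of $o$ after the turn, and put $L=\int_\xi^tw$. The squared final distance is $(x-L)^2+y^2$. Since $x'=-w-y$, $y'=x$, and $L'=-w$, its derivative in $\xi$ is $2Ly$.

We have $y>0$ on $(0,t_e)$. Turning beyond $t_e$ is the mirror image of homing from an anchor straight behind. By Lemma 1, $y$ then stays negative for time $\pi$ or until the stop. So the unique maximum is at $\xi=\min\{t_e,t\}$. ∎

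The next proof uses Danskin's theorem [16]. It concerns a maximum, over a compact parameter set, of functions whose values and gradients are jointly continuous. The directional derivative of the maximum is the largest directional derivative among the maximizing functions.

**Lemma 5 (Pursuit).** *If $o\in Z(p,d,S)$, then every steering law has a run in which the robot brakes throughout and is not passively safe.*

*Proof.* We may assume $o\neq p$. Choose $t_1<S$ with $R(t_1)\le\rho+Vt_1$, and use cycles of length $\varepsilon$.

Let $W(t,z)$ be the largest distance from $z$ of a position that the robot could reach at time $t_1$ from its actual state at time $t$. This function is continuous, and it is nonincreasing in $t$. The obstacle tries to maintain
$$W(t,o(t))\le\rho+V(t_1-t) \tag{13}$$
at the start of each cycle and at $t_1$. This holds at $t=0$ by Lemma 4. At $t=t_1$ it is a violation of passive safety.

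*Direct capture.* Call $(t,z)$ *winning* if
$$z=p(t)+x\,d(t)\quad\text{with}\quad0\le x\le\min\Bigl\{V,\int_t^{t_1}w\Bigr\}.$$
From a winning pair the obstacle follows $p(u)+(x-\int_t^uw)\,d(u)$. Its speed is at most $|\omega|x\le V$, and it meets the robot by time $t_1$.

*One cycle.* Suppose (13) holds at the start $t_0$ of a cycle, which we truncate at $t_1$. The motion of the robot during the cycle is now fixed. If the obstacle can reach a winning pair during the cycle, we are done. So assume that it cannot.

Fix $\eta>0$. Let $t$ be the last time in the cycle for which some $z$ satisfies
$$|z-o(t_0)|\le V(t-t_0),\qquad W(t,z)\le\rho+V(t_1-t)+\eta(t-t_0).$$
Such a last time exists by compactness. Suppose that it is not the end of the cycle. By continuity the second inequality is then an equality, so $W(t,z)\ge V(t_1-t)$. We obtain a contradiction by finding $v$ with $|v|\le V$ and
$$W(t+\delta,z+\delta v)\le W(t,z)-V\delta+o(\delta)\qquad(\delta\downarrow0). \tag{14}$$
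Note that $z\ne p(t)$, since $(t,z)$ is not winning.

If $z$ is not straight ahead, Lemma 4 gives a unique farthest position $P$. By Danskin's theorem, $W(t,\cdot)$ decreases at unit rate in the direction of $P$. Let $v$ point toward $P$ with $|v|=V$. Then (14) holds because $W$ is nonincreasing in $t$.

Otherwise $z=p+xd$ with $x>0$. By (12), $W(t,z)$ is the maximum over $|\alpha-\theta(t)|\le\pi$ of
$$\Phi=\langle p(t)-z,e^{i\alpha}\rangle+\int_t^{t_1}w(u)\cos\bigl((|\alpha-\theta(t)|-u+t)_+\bigr)\,du .$$
By Lemma 4 the maximizers are $\alpha=\theta\pm\varphi$ with $0<\varphi<\pi$. Near them, $\Phi$ is continuously differentiable in $(t,p,\theta,z,\alpha)$. Stationarity in $\alpha$ gives
$$\int_t^{t_1}w(u)\sin\bigl((\varphi-u+t)_+\bigr)\,du=x\sin\varphi .$$
Let $\omega$ be the yaw rate at time $t$, and take $v=V(\cos\varphi+i\omega\sin\varphi)\,d$. Then $|v|\le V$. When $z$ moves with velocity $v$, the right derivative of $\Phi$ at the two maximizers is
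$$-\langle v,e^{i\alpha}\rangle-(1\mp\omega)x\sin\varphi=-V-(1\mp\omega)(x-V\sin\varphi)\sin\varphi .$$
By Danskin's theorem, (14) follows once we know that $x\ge V\sin\varphi$.

The farthest positions have lateral offset $W\sin\varphi$. Since the heading changes at rate at most $1$,
$$V(t_1-t)\sin\varphi\le W\sin\varphi\le\int_t^{t_1}w(u)(u-t)\,du\le(t_1-t)\int_t^{t_1}w .$$
Thus $V\sin\varphi\le\min\{V,\int_t^{t_1}w\}$. This minimum is less than $x$, because $(t,z)$ is not winning. This proves (14).

So $t$ is the end of the cycle for every $\eta>0$. Letting $\eta\to0$, compactness gives a point that the obstacle can reach and at which (13) holds at the end of the cycle. Induction over the finitely many cycles completes the proof. ∎

**Theorem 2 (Passive safety with known obstacle position).** *In Model 1 with one obstacle, guard (11) is sound with the evasive law. If a command violates (11), then every steering law has an unsafe run that begins with this command.*

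*Proof.* Suppose (11) holds. At each time $\tau$ of the drive cycle, the obstacle is outside $Z(p_\tau,d_\tau,s_\tau)$. If $s_\tau>0$, this gives $|p-o|>\rho$. If braking starts at $\tau$, the distance a time $t$ later is at least $R(t)-Vt$, which exceeds $\rho$ until the stop.

Suppose (11) fails for $\tau$ and $z$. End the cycle at $\tau$, let the obstacle move to $z$ in the meantime, and apply Lemma 5. ∎

**Corollary 2 (Bounded danger zone).** *For $\rho=0$, the danger zone lies within distance $\max\{11V/\Omega,\ 24V^2/b\}$ of the robot, at every speed.*

*Proof.* Let $R(t)\le Vt$ with $0<t<S$. Then $|o-p|\le Vt+\int_0^tw$. If $S\le6V$, this is at most $VS+S^2/2\le24V^2$.

Let $S>6V$. Use the equality case of (12) for the lateral direction that points away from $o$. With Lemma 4, it gives
$$R(t)\ge\int_0^tw(u)\sin\min\{u,\tfrac\pi2\}\,du\ge\min\{\tfrac{2t}\pi,1\}\int_0^t(S-u)\frac ut\,du\ge\min\{\tfrac{2t}\pi,1\}\frac{St}6 .$$
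Hence $t\le3\pi V/S$, and $|o-p|\le(V+S)t\le\frac72\pi V<11V$. ∎

## 6 Refined Models for Safety Verification

Model 1 lets the robot schedule its yaw rate within a cycle and makes it brake fully. We now examine each assumption.

### 6.1 Passive Safety on Circular Arcs

**Modeling.** An *arc law* is a steering law that keeps the curvature constant during each cycle. This is the motion model of [1]. The yaw rate decreases in magnitude while the robot brakes on an arc, so it suffices to respect the bound $\Omega$ at each decision. The lower bound of Theorem 1(c) applies to arc laws in particular.

**Identification of Safe Controls.** One option is to enter the tightest available arc when braking starts and to stay on it. This leads to the margin
$$D_1=\Bigl(s\varepsilon+\frac A2\varepsilon^2\Bigr)+V\varepsilon+\frac{2\hat s}\Omega\sin\min\Bigl\{\frac{\Omega\hat s}{4b},\frac\pi2\Bigr\}+V\frac{\hat s}b .$$
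It grows linearly in $s$, and $D_1<D_0$ whenever $\hat s>0$. A second option is to track the heading of the return maneuver.

**Verification.**

**Theorem 3 (Passive safety on circular arcs).** *Against every family of obstacles, each of the guards*
$$\Delta>\rho+D_1\qquad\text{and}\qquad\Delta>\rho+G+\frac54\,\Omega\varepsilon\,\frac{\hat s^2}b$$
*is sound with a suitable arc law.*

*Proof.* Let braking start at speed $S\le\hat s$. For the first guard, follow an arc of radius $S$. The braking path has length $S^2/2$, so it stays within $2S\sin\min\{S/4,\pi/2\}$ of its starting point. This bound increases with $S$. Conclude as in Theorem 1(a).

For the second guard, let $\bar\theta$ be the heading of the return maneuver. After reflection, $0\le\bar\theta'\le1$. Put $e=\bar\theta-\theta$. At a decision time $t_j$, choose yaw rate $1$ if $e\ge0$, and $-1$ otherwise.

During the cycle, $\theta'=\pm w(t)/w(t_j)$. In the first case,
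$$-1\le e'\le1-\frac{w(t)}{w(t_j)}\le\frac\varepsilon{w(t)} .$$
In the second case, $0\le e'\le2$. Induction over the cycles gives $-\varepsilon\le e\le2\varepsilon+\varepsilon\ln(S/w)$. The position therefore differs from that of the return maneuver by at most
$$\varepsilon\int_0^Sw\bigl(2+\ln(S/w)\bigr)\,dw=\tfrac54\varepsilon S^2 .$$
Add this to the estimate in Theorem 1(a). ∎

### 6.2 Passive Safety with Arbitrary Acceleration

**Modeling.** We now allow any motion with $s'\ge-b$ and $|\omega|\le\Omega$, with no reaction delay and no upper bound on acceleration. By Lemma 3, a clearance above $\rho+M(0,s)$ suffices. We ask how much less could be enough.

**Verification.**

**Theorem 4 (Lower bound for arbitrary acceleration).** *Let the robot have speed $s>0$. Let the obstacles start on a circle of radius $\Delta>\rho$ around it and move to the center at speed $V$. If*
$$\Delta<\rho+M(0,s)-\frac{\pi V}\Omega-\frac{V^2}{2b},$$
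*then every motion that eventually stops violates passive safety, and so does every other motion when $V>0$. The two subtracted terms can be omitted if $V=0$, if $s\le V$, if $\Omega s/b\le\sigma_0$, or if $M(0,s)=Vs/b$.*

*Proof.* Let $h$ be the center, and let $m$ be the supremum of $|p-h|+Vt$ up to the first stop. As in Theorem 1(c), passive safety fails if $\Delta-\rho<m$. So it suffices to bound $m$ from below.

Let $\tilde s(u)$ be the actual speed, and put $w(u)=s-u$. Then $\tilde s\ge w$ on $[0,s]$, so the robot cannot stop before time $s$. Hence $m\ge Vs$.

Apply (7)–(9) with $r_0=\psi=0$ at $t=t_*$. There $\phi\le\pi/2$ and $t_*-\phi=\pi-\beta(t_*)\le\pi/2$. So $c\ge0$ on $[0,t_*]$, and
$$|p(t_*)-h|\ge\int_0^{t_*}\tilde s\,c\ge\int_0^{t_*}w\,c=r^*(t_*).$$
Thus $m\ge\max\{Vs,\ r^*(t_*)+Vt_*\}$. Together with (6), this proves the first claim. It also proves the second claim if $V=0$, $s\le\sigma_0$, or $M(0,s)=Vs$.

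The case $\sigma_0<s\le V$ remains. Here $r^*+Vt$ is nondecreasing, so $M(0,s)=r^*(s)+Vs$. We may assume $r^*(s)>0$. The proof of Corollary 1 gives $r^*(s)\le2s\le2V$. If the robot does not stop before time $s+2$, then $m\ge V(s+2)\ge M(0,s)$.

Otherwise it first stops at a time $s+\delta$ with $0\le\delta<2$. Then $w\le\tilde s\le w+\delta$ on $[0,s]$, and it travels at most $\delta^2/2$ afterward. Apply (7)–(9) at $t=s$. The weight $c$ is nonnegative on a subinterval of $[0,s]$ of length $\pi/2$. Therefore
$$|p(s+\delta)-h|\ge r^*(s)-\delta\Bigl(s-\frac\pi2\Bigr)-\frac{\delta^2}2\ge r^*(s)-V\delta .$$
Adding $V(s+\delta)$ gives $m\ge M(0,s)$. ∎

## 7 Interpretation of Verification Results

Table 2 evaluates the old and new distances before the reaction time is added. The gain is small when $\Omega s/b$ is small, because the robot stops before it can turn much. The ratio of the two distances grows without bound as the speed increases.

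**Table 2: Required clearance in meters for $b=1\,\mathrm{m/s^2}$, $\Omega=2\,\mathrm{rad/s}$, $\rho=0$**

| $s$ [m/s] | $V=0$: from [1] | $V=0$: $M(0,s)$ | $V=1$ m/s: from [1] | $V=1$ m/s: $M(0,s)$ |
|---|---|---|---|---|
| 1 | 0.50 | 0.45 | 1.50 | 1.45 |
| 2 | 2.00 | 1.34 | 4.00 | 3.26 |
| 4 | 8.00 | 3.28 | 12.00 | 4.97 |
| 8 | 32.00 | 7.25 | 40.00 | 8.82 |

Read in the other direction, the admissible speed grows linearly with the available clearance, instead of with its square root. These figures use the independent bounds on braking and yaw rate in the model of [1]. On a real vehicle, $b$ and $\Omega$ must be achievable together over the whole operating range of speeds.

## 8 Conclusion and Future Work

For a robot that brakes fully and can schedule a bounded yaw rate, we have determined the smallest safe clearance against arbitrarily many obstacles for regular commands, and the weakest guard against one obstacle for all commands. The clearance is linear in speed. A linear margin remains available when the robot moves only on circular arcs.

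Several questions remain open. We have not found the weakest guard that uses the positions of several obstacles, nor closed the additive gap in Theorem 4. Other natural next steps are a traction limit that couples braking and steering, and machine-checked proofs in differential dynamic logic.
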